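\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}

\title{The Optimal Tightness Radius of Penalized Semidefinite Programming\\ for Quadratically-Constrained Quadratic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far an initial point may lie from the feasible set of a non-convex quadratically-constrained quadratic program (QCQP) before penalized semidefinite programming can fail. Madani, Kheirandishfard, Lavaei and Atamt\"urk proved that, in $n$ variables, the penalized $r\times r$ relaxation is tight within a radius inversely proportional to $1+\binom{n-1}{r-1}$. We replace the binomial coefficient by $\kappa_{n,r}$, the largest nuclear norm of a trace-one matrix whose $r\times r$ principal submatrices are positive semidefinite, and we show that no smaller number is valid for any $n$ and $r$. We then prove that, up to absolute constants,
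\[
\kappa_{n,r}\asymp\sqrt{\frac{n}{r\min\{r,\log(\ee n/r)\}}}\qquad\text{for all }2\le r\le n .
\]
The best order available from earlier work is $\min\{\sqrt n,n/r\}$. We also give an explicit penalty parameter throughout the optimal radius, and show that $O((n/r)^2)$ of the $\binom nr$ blocks achieve this radius up to a logarithmic factor.

\medskip\noindent\textbf{Keywords:} Semidefinite programming, non-convex optimization, convex relaxation, factor width
\end{abstract}

\section{Introduction}

This paper concerns the recovery of feasible points from convex relaxations of quadratically-constrained quadratic programs (QCQPs). These problems are NP-hard, and semidefinite programming (SDP) relaxations are a standard tool for them in combinatorial optimization and signal processing \cite{GW,Luo}. When the number $n$ of variables is large, semidefiniteness is often imposed only on principal submatrices of a smaller order $r$ \cite{AM,BDMS}. The resulting cone is dual to the cone of matrices of factor width at most $r$ \cite{Boman}.

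The solution of a relaxation is usually infeasible for the original problem. Madani, Kheirandishfard, Lavaei and Atamt\"urk \cite{MKLA} address this by adding to the objective a linear penalty centered at an initial point $\hat x$. Their main result \cite[Theorem 2]{MKLA} states that the penalized $r\times r$ relaxation has a unique solution, which is feasible for the QCQP, if the penalty parameter is large and
\begin{equation}\label{eq:form}
d_{\cF}(\hat x)<\frac{1}{1+c}\cdot\frac{s(\hat x)}{2\|P\|_2}
\end{equation}
holds with $c=\binom{n-1}{r-1}$. Here $d_{\cF}$ is the distance to the feasible set, $s$ is the least singular value of the Jacobian of the nearly binding constraints, and $\|P\|_2$ measures the curvature of the constraints. This radius shrinks as $r$ increases to $n/2$, where it is exponentially small, although the relaxation becomes stronger. We find the best possible value of $c$.

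\subsection{Contributions}

The first result, Theorem~\ref{thm:radius}, shows that the smallest valid $c$ in \eqref{eq:form} is exactly the largest ratio $\kappa_{n,r}$ of nuclear norm to trace in the cone of the relaxation. The second result, Theorem~\ref{thm:order}, determines $\kappa_{n,r}$ up to absolute constants. Its order is $\sqrt n/r$ when $r\le\log(\ee n/r)$, and $\sqrt{n/(r\log(\ee n/r))}$ otherwise. The upper bound is the main technical part of the paper. Theorem~\ref{thm:eta} gives an explicit penalty parameter throughout the optimal radius. Theorem~\ref{thm:few} treats relaxations with few blocks.

The closest improvement of \cite{MKLA} that we know is due to Madani, Ashraphijuo, Kheirandishfard and Atamt\"urk \cite[Theorem 2]{MAKA}. They study the weaker parabolic relaxation and obtain an explicit penalty parameter under the condition $s(\hat x)>2(\|P\|_1+\|P\|_2)d_{\cF}(\hat x)$, where $\|P\|_1$ is defined through the largest absolute row sum. This yields $c=\sqrt n$ for every $r$. For $r=n$, Cifuentes, Agarwal, Parrilo and Thomas \cite{CAPT} give a related radius for nearest point problems on quadratic varieties.

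The spectra of matrices with positive semidefinite $r\times r$ principal submatrices are studied in \cite{BDMS,BDSS,SP,JMPP,ABDLR}. Blekherman, Dey, Shu and Sun \cite[Corollary 1]{BDSS} show that such a matrix of trace one has no eigenvalue below $-(n-r)/(n(r-1))$. By interlacing, at most $n-r$ eigenvalues are negative, so $\kappa_{n,r}\le1+2(n-r)^2/(n(r-1))$. Together, these results lead to a constant of order $\min\{\sqrt n,n/r\}$. Theorem~\ref{thm:order} improves this by an unbounded factor whenever $r$ and $n/r$ both grow. For example, at $r\approx\sqrt n$ the order drops from $\sqrt n$ to $n^{1/4}/\sqrt{\log n}$. For $r=n$, the radius of \cite{MKLA} turns out to be optimal already.

\subsection{Notations}

Throughout, $2\le r\le n$, $[n]=\{1,\dots,n\}$, and logarithms are natural. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, the all-ones vector is $\mathbf 1$, and $\mathbb S_n$ is the space of real symmetric $n\times n$ matrices with the trace inner product. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We use the inequalities $|\langle K,Y\rangle|\le\|K\|_2\|Y\|_*$ and $\|KY\|_*\le\|K\|_F\|Y\|_F$. For $\cK\subseteq[n]$, the corresponding principal submatrix of $Y$ is $Y\{\cK,\cK\}$. For $Y\in\mathbb S_n$, the matrix $\sgn Y$ is obtained by replacing the positive eigenvalues of $Y$ by $1$ and all others by $-1$. It is symmetric and orthogonal, and $\langle\sgn Y,Y\rangle=\|Y\|_*$.

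\subsection{Outline}

Section~\ref{sec:prelim} recalls the regularity condition and the relaxations. Section~\ref{sec:pen} states and proves the results, and Section~\ref{sec:conc} lists two remaining questions.

\section{Preliminaries}\label{sec:prelim}

For finite index sets $\cI$ and $\cE$, consider the QCQP
\begin{equation}\label{eq:qcqp}
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ q_0(x)\qquad\text{s.t.}\quad q_k(x)\le0\ \ (k\in\cI),\qquad q_k(x)=0\ \ (k\in\cE),
\end{equation}
where $q_k(x)=x^\top A_kx+2b_k^\top x+c_k$ and $A_k\in\mathbb S_n$. Its feasible set $\cF$ is assumed non-empty. Fix an initial point $\hat x\in\mathbb R^n$. The next two definitions come from \cite{MKLA}.

\begin{definition}[Distance and Pencil Norm]
Let $d_{\cF}(\hat x)=\min_{x\in\cF}\|x-\hat x\|_2$. For $\tau\in\mathbb R^{\cI\cup\cE}$, let $P(\tau)=\sum_{k\in\cI\cup\cE}\tau_kA_k$, and let $\|P\|_2=\max_{\|\tau\|_2\le1}\|P(\tau)\|_2$.
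\end{definition}

\begin{definition}[Generalized LICQ]
For $\rho\ge0$, put
\[
\cB(\rho)=\cE\cup\{k\in\cI\mid q_k(\hat x)+\|\nabla q_k(\hat x)\|_2\,\rho+\|A_k\|_2\,\rho^2\ge0\}.
\]
The members of $\cB(d_{\cF}(\hat x))$ are called quasi-binding. Let $s(\hat x)$ be the minimum of $\|\sum_k\tau_k\nabla q_k(\hat x)\|_2$ over unit vectors $\tau$ supported on the quasi-binding constraints, with $s(\hat x)=\infty$ if there are none. The point $\hat x$ satisfies the generalized linear independence constraint qualification (GLICQ) if $s(\hat x)>0$.
\end{definition}

\subsection{Convex relaxation}

For $X\in\mathbb S_n$, write $\bar q_k(x,X)=\langle A_k,X\rangle+2b_k^\top x+c_k$. A relaxation of \eqref{eq:qcqp} replaces $q_k$ by $\bar q_k$ and requires $X-xx^\top$ to lie in a cone of the following kind.

\begin{definition}[Block Family]
A block family of order $r$ is a collection $\cR$ of non-empty subsets of $[n]$, each of size at most $r$, such that every pair of indices lies in some member. Its cone is
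\[
\cC_{\cR}=\{Y\in\mathbb S_n\mid Y\{\cK,\cK\}\succeq0\text{ for all }\cK\in\cR\}.
\]
If $\cR$ consists of all $r$-element subsets, the cone is denoted by $\cC_r$. This choice gives the $r\times r$ relaxation of \cite{MKLA}.
\end{definition}

The cone $\cC_{\cR}$ contains all positive semidefinite matrices. Since every pair of indices is covered, each $Y\in\cC_{\cR}$ satisfies
\begin{equation}\label{eq:basic}
Y_{ii}\ge0,\qquad Y_{ij}^2\le Y_{ii}Y_{jj},\qquad\text{and hence}\qquad\|Y\|_F\le\tr Y .
\end{equation}

\section{Penalized SDP}\label{sec:pen}

Given a block family $\cR$ and a parameter $\eta>0$, the penalized SDP is
\begin{equation}\label{eq:sdp}
\begin{aligned}
\underset{x\in\mathbb R^n,\ X\in\mathbb S_n}{\text{minimize}}\quad&F(x,X)=\bar q_0(x,X)+\eta\,(\tr X-2\hat x^\top x+\hat x^\top\hat x)\\
\text{s.t.}\quad&\bar q_k(x,X)\le0\ \ (k\in\cI),\qquad\bar q_k(x,X)=0\ \ (k\in\cE),\qquad X-xx^\top\in\cC_{\cR}.
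\end{aligned}
\end{equation}
As in \cite{MKLA}, we call it \emph{tight} if it has exactly one optimal solution and that solution has the form $(x^*,x^*x^{*\top})$. In this case $x^*\in\cF$.

\subsection{Theoretical analysis}

The radius of tightness is governed by the following quantity.

\begin{definition}[Nuclear Ratio]
For a block family $\cR$, let
\[
\kappa(\cR)=\max\{\|Y\|_*\mid Y\in\cC_{\cR},\ \tr Y=1\}.
\]
For the family of all $r$-element subsets, this number is denoted by $\kappa_{n,r}$.
\end{definition}

By \eqref{eq:basic}, the maximum is attained, $1\le\kappa(\cR)\le\sqrt n$, and $\|Y\|_*\le\kappa(\cR)\tr Y$ on $\cC_{\cR}$. Clearly $\kappa_{n,n}=1$. For $r<n$, the matrix $rI-\mathbf 1\mathbf 1^\top$ lies in $\cC_r$ and is indefinite, so
\[
1<\kappa_{n,r}\le\sqrt n<n-1\le\binom{n-1}{r-1}.
\]
The first theorem therefore enlarges the radius of \cite{MKLA} for every $r<n$. It also shows that no further enlargement is possible.

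\begin{theorem}\label{thm:radius}
Let $\cR$ be a block family and $\kappa=\kappa(\cR)$.
\begin{enumerate}
\item[(a)] If $\hat x$ satisfies GLICQ and
\begin{equation}\label{eq:radius}
2(1+\kappa)\,\|P\|_2\,d_{\cF}(\hat x)<s(\hat x),
\end{equation}
then \eqref{eq:sdp} is tight for all sufficiently large $\eta$.
\item[(b)] There is a QCQP with a strictly convex objective and a single constraint, together with a GLICQ point $\hat x$, such that the two sides of \eqref{eq:radius} are equal and \eqref{eq:sdp} is not tight for any $\eta>0$. If $\kappa>1$, then every optimal solution $(x,X)$ of \eqref{eq:sdp} has $x\notin\cF$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:proofs}.\end{proof}

The second theorem gives the size of the optimal constant.

\begin{theorem}\label{thm:order}
For all $2\le r\le n$,
\[
\frac1{46}\,\Phi(n,r)\le\kappa_{n,r}\le21\,\Phi(n,r),\qquad\text{where}\quad\Phi(n,r)=\sqrt{\frac{n}{r\min\{r,\log(\ee n/r)\}}}\,.
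\]
\end{theorem}
\begin{proof}See Section~\ref{sec:proofs}.\end{proof}

This result can also be read without reference to optimization. The inequality $\langle I+K,Y\rangle\ge0$ holds for all $Y\in\cC_r$ and all symmetric $K$ with $\|K\|_2\le\varepsilon$ exactly when $\varepsilon\le1/\kappa_{n,r}$. Thus the largest spectral-norm ball around $I$ consisting of matrices of factor width at most $r$ has radius of order $1/\Phi(n,r)$.

To make the penalty parameter explicit, we abbreviate
\begin{gather*}
d=d_{\cF}(\hat x),\qquad a=\|A_0\|_2,\qquad g=\|\nabla q_0(\hat x)\|_2,\qquad p=\|P\|_2,\\
p_{\cR}=\max\{|\langle P(\tau),Y\rangle|\mid\|\tau\|_2\le1,\ Y\in\cC_{\cR},\ \tr Y=1\}\le\kappa(\cR)\,p .
\end{gather*}

\begin{theorem}\label{thm:eta}
Let $\kappa=\kappa(\cR)$, $\rho>d$ and $\sigma>2(p+p_{\cR})\rho$. Suppose that
\begin{equation}\label{eq:mf}
\Big\|\sum_k\tau_k\nabla q_k(\hat x)\Big\|_2\ge\sigma\|\tau\|_2
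\end{equation}
for every $\tau$ supported on $\cB(\rho)$ with $\tau_k\ge0$ for $k\in\cI$. Then \eqref{eq:sdp} is tight whenever
\begin{equation}\label{eq:eta}
\eta>\max\left\{\frac{g+a\rho}{\rho-d},\ \frac{\kappa a\sigma+p_{\cR}\,g}{\sigma-2(p+p_{\cR})\rho}\right\}.
\end{equation}
\end{theorem}
\begin{proof}See Section~\ref{sec:proofs}.\end{proof}

Upper bounds may be substituted for $d$, $p$, $p_{\cR}$ and $\kappa$, provided that the denominators stay positive. Condition \eqref{eq:mf} allows linearly dependent gradients. It is of Mangasarian--Fromovitz type, as is the condition used for bilinear matrix inequalities in \cite{KZM}. By \eqref{eq:basic} we have $|Y_{ij}|\le(Y_{ii}+Y_{jj})/2$, so $p_{\cR}\le\|P\|_1$. Hence, for the relaxations \eqref{eq:sdp}, Theorem~\ref{thm:eta} also covers the data-dependent radius of \cite{MAKA}. Tightness persists when valid inequalities are added, since they do not remove the unique minimizer.

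The cone $\cC_r$ is described by $\binom nr$ blocks, which is impractical unless $r$ is small. The last theorem shows that little is lost by using far fewer. The cone in part (a) is dual to the block factor-width-two cone of Zheng, Sootla and Papachristodoulou \cite{ZSP}.

\begin{theorem}\label{thm:few}
\leavevmode
\begin{enumerate}
\item[(a)] Partition $[n]$ into $h=\lceil n/\lfloor r/2\rfloor\rceil$ groups of size at most $\lfloor r/2\rfloor$, and let $\cR$ consist of the $\binom h2$ unions of two groups. Then $\kappa(\cR)\le\sqrt h\le2\sqrt{n/r}$.
\item[(b)] Every block family of order $r$ satisfies
\[
\kappa(\cR)\ge\frac{\sqrt{n-1}}{4\beta},\qquad\text{where}\quad\beta=\min\big\{r-1,\ 4\sqrt{3r+\log|\cR|}\big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:proofs}.\end{proof}

In particular, for $r\ge\log n$, the family in (a) has the optimal order among families with $n^{O(1)}$ blocks.

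\begin{example}
For $n=60$ and $r=20$, the factor $1+c$ given in \cite{MKLA} exceeds $10^{15}$. Theorems~\ref{thm:radius} and~\ref{thm:few} give $1+\sqrt6<3.5$ with only $15$ blocks.
\end{example}

\subsection{Proof of theorems}\label{sec:proofs}

The first three lemmas follow the scheme of \cite{MKLA,MAKA}, which passes through the non-convex problem
\begin{equation}\label{eq:prox}
\underset{x\in\cF}{\text{minimize}}\ \ q_0(x)+\eta\|x-\hat x\|_2^2 .
\end{equation}
In these lemmas the hypotheses of Theorem~\ref{thm:eta}, including \eqref{eq:eta}, are in force. The first is essentially \cite[Lemma 2]{MAKA}.

\begin{lemma}\label{lem:near}
Problem \eqref{eq:prox} has an optimal solution $x^*$, and $\|x^*-\hat x\|_2\le\rho$.
\end{lemma}
\begin{proof}
The first bound in \eqref{eq:eta} reads $\eta-a>(g+ad)/(\rho-d)\ge0$. The objective is therefore coercive, and $x^*$ exists. Let $\delta=\|x^*-\hat x\|_2\ge d$. Comparing $x^*$ with a point of $\cF$ nearest to $\hat x$ gives $(\eta-a)\delta^2-g\delta\le(\eta+a)d^2+gd$. Hence
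\[
(\eta-a)(\delta^2-d^2)\le g(\delta+d)+2ad^2\le(g+ad)(\delta+d).
\]
If $\delta>0$, division by $\delta+d$ yields $\delta-d\le(g+ad)/(\eta-a)<\rho-d$.
\end{proof}

Next we produce Lagrange multipliers at $x^*$ and bound them.

\begin{lemma}\label{lem:mult}
There is $\tau\in\mathbb R^{\cI\cup\cE}$, with $\tau_k\ge0$ and $\tau_kq_k(x^*)=0$ for $k\in\cI$, such that $x^*$ is a stationary point of
\[
\mathcal L(x)=q_0(x)+\eta\|x-\hat x\|_2^2+\sum_{k\in\cI\cup\cE}\tau_kq_k(x)
\]
and $(\sigma-2p\rho)\|\tau\|_2\le g+2(\eta+a)\rho$.
\end{lemma}
\begin{proof}
Put $y=x^*-\hat x$. The Fritz John conditions \cite{MF} provide a non-zero pair $(\tau_0,\tau)$ with $\tau_0\ge0$, with the stated sign and complementarity conditions, and with
\[
\tau_0\big(\nabla q_0(\hat x)+2(A_0+\eta I)y\big)+\sum_{k\in\cI\cup\cE}\tau_k\nabla q_k(\hat x)+2P(\tau)y=0 .
\]
As $\|y\|_2\le\rho$, every constraint binding at $x^*$ belongs to $\cB(\rho)$. So \eqref{eq:mf} applies to $\tau$ and gives
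\[
(\sigma-2p\rho)\|\tau\|_2\le\tau_0\big(g+2(\eta+a)\rho\big).
\]
Since $\sigma>2p\rho$, the case $\tau_0=0$ would force $\tau=0$. We may thus scale to $\tau_0=1$.
\end{proof}

Small multipliers certify tightness.

\begin{lemma}\label{lem:cert}
If the vector $\tau$ of Lemma~\ref{lem:mult} satisfies $\eta-\kappa a-p_{\cR}\|\tau\|_2>0$, then $(x^*,x^*x^{*\top})$ is the unique optimal solution of \eqref{eq:sdp}.
\end{lemma}
\begin{proof}
Let $\Lambda=\eta I+A_0+P(\tau)$, and let $(x,X)$ be feasible for \eqref{eq:sdp}. The matrix
\[
D=(X-xx^\top)+(x-x^*)(x-x^*)^\top
\]
belongs to $\cC_{\cR}$. Using the signs of $\tau$ and then the stationarity of $x^*$, we get
\[
F(x,X)\ge F(x,X)+\sum_k\tau_k\bar q_k(x,X)=\mathcal L(x)+\langle\Lambda,X-xx^\top\rangle=\mathcal L(x^*)+\langle\Lambda,D\rangle .
\]
By complementarity, $\mathcal L(x^*)=F(x^*,x^*x^{*\top})$. Moreover, $\langle\Lambda,D\rangle\ge(\eta-\kappa a-p_{\cR}\|\tau\|_2)\tr D$. By \eqref{eq:basic}, $\tr D>0$ unless $x=x^*$ and $X=xx^\top$.
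\end{proof}

We now turn to the upper bound on $\kappa_{n,r}$. A matrix $Y\in\cC_r$ will be tested on two random sparse vectors whose cross moment is a multiple of $\sgn Y$. Their own second moments must be nearly diagonal, because the normalization $\tr Y=1$ involves only the diagonal. The next lemma constructs the first vector and a dense precursor of the second. It uses products of densities, as in the second moment method of hypothesis testing \cite{IS}. The densities are chosen so that they stay non-negative even when $\sgn Y$ has large entries, and so that orthogonality cancels all off-diagonal terms.

\begin{lemma}\label{lem:tilt}
Let $U\in\mathbb S_n$ be orthogonal, let $1\le m\le n$ be an integer, and let $0<\ell\le m$. On a finite probability space, there are random vectors $u,z\in\mathbb R^n$ and a random number $H\ge1$ such that:
\begin{enumerate}
\item[(i)] $u$ has at most $m$ non-zero entries, $\|z\|_1\le nH$, and $\E|z_j|\le1$ for all $j$;
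\item[(ii)] $\E[uz^\top]=\sqrt{m\ell/n}\;U$;
\item[(iii)] $\E[zz^\top]\preceq\frac12\ee^{2\ell}I$;
\item[(iv)] $\E[Huu^\top]$ is diagonal, with entries at most $4m/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $t=\sqrt{n\ell/m}\le\sqrt n$ and $\mu_j=\frac1n\sum_i|U_{ij}|$. The columns of $U$ are unit vectors, so $\mu_j\le n^{-1/2}$ and $t\mu_j\le1$. Let $(i,\epsilon)$ be uniform on $[n]\times\{\pm1\}$. For $j\in[n]$ and $\theta\in\{\pm1\}$, define
\[
f_j^\theta(i,\epsilon)=1+t\,(|U_{ij}|-\mu_j)+\theta\,t\,\epsilon\,U_{ij}\ \ge\ 1-t\mu_j\ \ge\ 0 .
\]
Let $\Gamma_{jk}=\frac1n\sum_i(|U_{ij}|-\mu_j)(|U_{ik}|-\mu_k)$, and note that $0\le\Gamma_{jj}=\frac1n-\mu_j^2\le\frac1n$. Averaging first over $\epsilon$ and then over $i$ gives
\begin{equation}\label{eq:one}
\E f_j^\theta=1,\qquad\E[f_j^\theta\,\epsilon\,e_i]=\frac{\theta t}{n}\,Ue_j,\qquad
\E[f_j^\theta f_k^{\theta'}]=1+t^2\Gamma_{jk}+\theta\theta'\,\frac{t^2}{n}\,(U^\top U)_{jk}.
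\end{equation}
Take independent copies $(i_1,\epsilon_1),\dots,(i_m,\epsilon_m)$ of $(i,\epsilon)$, and set
\[
u=\sum_{\nu=1}^m\epsilon_\nu e_{i_\nu},\qquad
W_j^\theta=\prod_{\nu=1}^mf_j^\theta(i_\nu,\epsilon_\nu),\qquad
z_j=\frac{W_j^+-W_j^-}2,\qquad
H=1+\frac1{2n}\sum_{j,\theta}W_j^\theta .
\]

(i) We have $W_j^\theta\ge0$, $\E W_j^\theta=1$ and $|z_j|\le(W_j^++W_j^-)/2$. This gives (i) and $H\ge1$.

(ii) Independence and \eqref{eq:one} give $\E[W_j^\theta u]=\theta(mt/n)Ue_j$. Hence $\E[z_ju]=(mt/n)Ue_j$, and $mt/n=\sqrt{m\ell/n}$.

(iii) By independence,
\[
\E[z_jz_k]=\frac14\sum_{\theta,\theta'}\theta\theta'\Big(1+t^2\Gamma_{jk}+\theta\theta'\,\frac{t^2}n\,(U^\top U)_{jk}\Big)^m .
\]
For $j\ne k$, the four powers coincide and the sum vanishes. For $j=k$, the terms with $\theta\theta'=-1$ are non-positive because $t^2\le n$. Thus $\E z_j^2\le\frac12(1+2t^2/n)^m\le\frac12\ee^{2\ell}$.

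(iv) First, $\E[uu^\top]=(m/n)I$. Next, separating the terms $\nu=\nu'$ and $\nu\ne\nu'$ in $uu^\top$ gives
\[
\E[W_j^\theta uu^\top]=\frac mn\sum_{i}\big(1+t(|U_{ij}|-\mu_j)\big)e_ie_i^\top+\frac{m(m-1)t^2}{n^2}\,Ue_je_j^\top U^\top .
\]
Average this identity over $j$ and $\theta$. Since $U$ is symmetric, the first term becomes a diagonal matrix whose $i$th entry is at most $(m/n)(1+t\mu_i)\le2m/n$. Since $UU^\top=I$, the second becomes $m(m-1)t^2n^{-3}I$, whose coefficient is at most $m/n$. Adding the three contributions proves (iv).
\end{proof}

The vector $z$ is now made sparse by Maurey's empirical method \cite{Pisier}. The weight $H$ absorbs the fluctuations of $\|z\|_1$.

\begin{lemma}\label{lem:upper}
Let $m=\lfloor r/2\rfloor$ and $0<\ell\le m$. Then
\[
\kappa_{n,r}\le2\sqrt{\frac{n}{m\ell}}+\frac{2\ee^{2\ell}}{\ell}.
\]
\end{lemma}
\begin{proof}
Let $Y\in\cC_r$ have trace one, put $N=\|Y\|_*$, and apply Lemma~\ref{lem:tilt} to $U=\sgn Y$. Given $(u,z,H)$ with $z\ne0$, draw $j_1,\dots,j_m$ independently, each equal to $j$ with probability $|z_j|/\|z\|_1$, and set
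\[
v=\frac{\|z\|_1}{m}\sum_{\nu=1}^m\frac{z_{j_\nu}}{|z_{j_\nu}|}\,e_{j_\nu}.
\]
If $z=0$, set $v=0$. In both cases,
\begin{equation}\label{eq:maurey}
\E[v\mid u,z,H]=z,\qquad\E[vv^\top\mid u,z,H]=\frac{m-1}m\,zz^\top+\frac{\|z\|_1}m\diag(|z_1|,\dots,|z_n|).
\end{equation}

The supports of $u$ and $v$ together contain at most $2m\le r$ indices, and $Y$ is positive semidefinite on these indices. Hence $u^\top Yu\ge0$, $v^\top Yv\ge0$, and
\[
|u^\top Yv|\le(H\,u^\top Yu)^{1/2}\,(H^{-1}v^\top Yv)^{1/2}.
\]
Taking expectations and applying the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:cs}
\big(\E[u^\top Yv]\big)^2\le\E[H\,u^\top Yu]\;\E[H^{-1}v^\top Yv].
\end{equation}

We estimate the three expectations. By \eqref{eq:maurey} and (ii),
\[
\E[u^\top Yv]=\langle Y,\E[uz^\top]\rangle=\sqrt{m\ell/n}\;N .
\]
The diagonal entries of $Y$ are non-negative and sum to one, so (iv) gives $\E[H\,u^\top Yu]\le4m/n$. Finally, $H\ge1$ and (iii) give $0\preceq\E[H^{-1}zz^\top]\preceq\frac12\ee^{2\ell}I$. Together with \eqref{eq:maurey} and (i), this yields
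\[
\E[H^{-1}v^\top Yv]=\frac{m-1}m\big\langle Y,\E[H^{-1}zz^\top]\big\rangle+\frac1m\sum_jY_{jj}\,\E\Big[\frac{\|z\|_1|z_j|}{H}\Big]\le\frac{\ee^{2\ell}}2N+\frac nm .
\]
Substituting into \eqref{eq:cs} gives
\[
N^2\le\frac{2\ee^{2\ell}}{\ell}\,N+\frac{4n}{m\ell}.
\]
The claim follows, because $N^2\le\alpha N+\alpha'$ with $\alpha,\alpha'\ge0$ implies $N\le\alpha+\sqrt{\alpha'}$.
\end{proof}

The lower bounds rest on a standard estimate for random sign matrices. Random matrices with small sparse eigenvalues were used earlier in \cite{BDMS,SP} to separate $\cC_r$ from the semidefinite cone in other metrics.

\begin{lemma}\label{lem:sign}
Let $\cR$ be a block family of order $r$, and let $\beta$ be as in Theorem~\ref{thm:few}. There is $G\in\mathbb S_n$ with zero diagonal such that $\|G\|_*\ge\frac12n\sqrt{n-1}$ and $\|G\{\cK,\cK\}\|_2\le\beta$ for all $\cK\in\cR$.
\end{lemma}
\begin{proof}
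Let the entries $G_{ij}$, $i<j$, be independent uniform signs. Row sums give $\|G\{\cK,\cK\}\|_2\le r-1$ for every outcome.

For a unit vector $x$ we have $\sum_{i<j}(2x_ix_j)^2\le2$. By Hoeffding's inequality, $\mathbb P(|x^\top Gx|\ge\gamma)\le2\ee^{-\gamma^2/4}$ for $\gamma>0$. The unit sphere of $\mathbb R^{\cK}$ has a $\frac14$-net with at most $9^r$ points, and every symmetric $B$ satisfies $\|B\|_2\le2\max|x^\top Bx|$, the maximum being over this net \cite[Lemmas 5.2 and 5.4]{Ver}. Take $\gamma=2\sqrt{3r+\log|\cR|}$. The probability that $\|G\{\cK,\cK\}\|_2>2\gamma$ for some $\cK\in\cR$ is then at most
\[
2|\cR|\,9^r\ee^{-\gamma^2/4}=2(9/\ee^3)^r<\tfrac12 .
\]

Next, $\tr G^2=n(n-1)$. Counting the closed walks of length four that use each edge an even number of times gives $\E\tr G^4=n(n-1)(2n-3)\le2n(n-1)^2$. By Markov's inequality, $\tr G^4\le4n(n-1)^2$ with probability at least $\frac12$. Some outcome therefore satisfies this bound as well as all the block bounds. For that outcome, H\"older's inequality applied to the eigenvalues gives
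\[
\|G\|_*^2\ge\frac{(\tr G^2)^3}{\tr G^4}\ge\frac{n^2(n-1)}4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
(a) Let $Y\in\cC_{\cR}$ have trace one. Denote its blocks with respect to the partition by $Y^{jk}$, for $j,k\in[h]$, and its $j$th block row by $R_j$. The Schur complement criterion, applied to the union of groups $j$ and $k$, shows that the range of $Y^{jk}$ lies in that of $Y^{jj}$ and that
\[
(Y^{jk})^\top(Y^{jj})^\dagger\,Y^{jk}\preceq Y^{kk},
\]
where $\dagger$ denotes the pseudoinverse. Both facts also hold for $k=j$. Thus $R_j=(Y^{jj})^{1/2}S_j$, where $S_j=((Y^{jj})^\dagger)^{1/2}R_j$ satisfies $\|S_j\|_F^2\le\sum_k\tr Y^{kk}=1$. Consequently,
\[
\|Y\|_*\le\sum_j\|R_j\|_*\le\sum_j\sqrt{\tr Y^{jj}}\le\sqrt h .
\]
Since $\lfloor r/2\rfloor\ge r/3$, we have $h\le3n/r+1\le4n/r$.

(b) Take $G$ from Lemma~\ref{lem:sign}. The matrix $Y=(I+G/\beta)/n$ lies in $\cC_{\cR}$ and has trace one. Therefore
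\[
\frac{\sqrt{n-1}}{2\beta}\le\frac{\|G\|_*}{\beta n}=\|Y-I/n\|_*\le\kappa(\cR)+1\le2\kappa(\cR).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eta}]
By Lemma~\ref{lem:mult},
\begin{align*}
(\sigma-2p\rho)(\eta-\kappa a-p_{\cR}\|\tau\|_2)
&\ge(\sigma-2p\rho)(\eta-\kappa a)-p_{\cR}\big(g+2(\eta+a)\rho\big)\\
&=\eta\big(\sigma-2(p+p_{\cR})\rho\big)-(\kappa a\sigma+p_{\cR}\,g)+2a\rho(\kappa p-p_{\cR}).
\end{align*}
The last line is positive by \eqref{eq:eta} and $p_{\cR}\le\kappa p$. Lemma~\ref{lem:cert} now gives tightness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $L=\min\{r,\log(\ee n/r)\}\ge1$, so that $\Phi=\Phi(n,r)=\sqrt{n/(rL)}$. Apply Lemma~\ref{lem:upper} with $\ell=L/4$, which is admissible because $m\ge r/3\ge L/4$. Since $\ee^{2\ell}\le\sqrt{\ee n/r}$ and $L\ge\sqrt L$,
\[
\kappa_{n,r}\le2\sqrt{\frac{12\,n}{rL}}+\frac{8\sqrt{\ee n/r}}{L}\le(4\sqrt3+8\sqrt\ee)\,\Phi<21\,\Phi .
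\]
For the lower bound, apply Theorem~\ref{thm:few}(b) with $|\cR|=\binom nr\le(\ee n/r)^r$. Then $3r+\log|\cR|\le4r\log(\ee n/r)$, so $\beta\le8\sqrt{rL}$. As $n-1\ge n/2$, we obtain $\kappa_{n,r}\ge\Phi/(32\sqrt2)>\Phi/46$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
(a) Choose a finite $\sigma$ with $2(1+\kappa)pd<\sigma\le s(\hat x)$. For $\rho>d$ close enough to $d$, we have $\cB(\rho)=\cB(d)$ and $\sigma>2(1+\kappa)p\rho\ge2(p+p_{\cR})\rho$. Condition \eqref{eq:mf} holds by the definition of $s(\hat x)$, so Theorem~\ref{thm:eta} applies.

(b) Choose $Y\in\cC_{\cR}$ with $\tr Y=1$ and $\|Y\|_*=\kappa$ that has a non-positive eigenvalue. If $\kappa>1$, every maximizer has one, and if $\kappa=1$ we take $Y=e_1e_1^\top$. Let $w$ be a unit eigenvector for this eigenvalue, and put
\[
A=-\sgn Y,\qquad\xi=\frac{\kappa}{1+\kappa},\qquad\Lambda=I+\frac1\kappa A .
\]
Then $Aw=w$, $\Lambda w=w/\xi$, $\langle A,Y\rangle=-\kappa$ and $\langle\Lambda,Y\rangle=0$. Also $\Lambda\succeq0$, and $\langle\Lambda,Z\rangle\ge\tr Z-\|Z\|_*/\kappa\ge0$ for every $Z\in\cC_{\cR}$. Define
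\[
q_0(x)=\|x-2w\|_2^2,\qquad q_1(x)=x^\top Ax-\xi^2,\qquad\hat x=w .
\]
The constraint may be either $q_1\le0$ or $q_1=0$.

For $\lambda\ge1$, let $F_\lambda(x,X)=\tr X-2\lambda w^\top x$. With $Z=X-xx^\top$, expansion gives
\begin{equation}\label{eq:identity}
F_\lambda(x,X)+\lambda^2\xi+\frac{\xi^2}\kappa=(x-\lambda\xi w)^\top\Lambda\,(x-\lambda\xi w)+\langle\Lambda,Z\rangle+\Big(-\frac{\bar q_1(x,X)}\kappa\Big).
\end{equation}
The three terms on the right are non-negative on the feasible set of \eqref{eq:sdp}. All three vanish at the feasible point
\begin{equation}\label{eq:point}
x=\lambda\xi w,\qquad Z=\frac{(\lambda^2-1)\xi^2}{\kappa}\,Y,
\end{equation}
which therefore minimizes $F_\lambda$ over that set.

For $\lambda=1$, this point has $Z=0$, and $F_1(x,xx^\top)=\|x-w\|_2^2-1$. Hence $\xi w$ is a point of $\cF$ nearest to $\hat x$, and $d_{\cF}(\hat x)=1/(1+\kappa)$. The constraint is quasi-binding because $q_1(\hat x)>0$. Thus $s(\hat x)=\|2Aw\|_2=2$, while $\|P\|_2=1$. So GLICQ holds and both sides of \eqref{eq:radius} equal $2$.

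Now let $\eta>0$. Up to an additive constant, the objective of \eqref{eq:sdp} equals $(1+\eta)F_\lambda$ with $\lambda=(2+\eta)/(1+\eta)>1$. The point \eqref{eq:point} is then optimal and has $Z\ne0$, so \eqref{eq:sdp} is not tight. If $\kappa>1$, then $\Lambda\succ0$, and \eqref{eq:identity} forces $x=\lambda\xi w$ at every optimal solution. This vector is not in $\cF$, since $q_1(\lambda\xi w)=(\lambda^2-1)\xi^2>0$.
\end{proof}

\section{Conclusions}\label{sec:conc}

Among guarantees of the form \eqref{eq:form}, the best constant for the penalized $r\times r$ SDP is the nuclear ratio $\kappa_{n,r}$. Its order is $\sqrt{n/(r\min\{r,\log(\ee n/r)\})}$, and an explicit penalty parameter is available throughout the resulting radius. The optimality is a worst-case statement, and a particular instance may be tight much farther from its feasible set.

Two questions remain. The numerical constants in Theorem~\ref{thm:order} have not been optimized, and the leading constant of $\kappa_{n,r}$ is not determined here. Also, for $r\ge\log n$, the lower bound of Theorem~\ref{thm:few}(b) has the right order both for the partition family and for the complete family. We do not know whether it can be matched for every intermediate number of blocks.

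\end{document}
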